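# Low-rank block-Thomas smoothing with minimal ranks, up to a sharp logarithmic loss in accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank block-Thomas smoother of Pnevmatikakis, Rahnama Rad, Huggins and Paninski writes each pivot of the posterior Hessian $H$ as a prior term plus a low-rank term, and discards part of the latter at every timestep. For stable dynamics, they showed that the error in the Hessian is of the order of the discarded fraction. We determine the ranks that are needed in any linear-Gaussian model with nonsingular noise covariances, stable or not. Among schemes that only discard information and have relative error at most $\delta$, the least possible rank at time $t$ is an explicit eigenvalue count. A new truncation rule has these ranks at all $T$ timesteps at once. Its Hessian satisfies $\|\tilde H-H\|\le\delta\|H\|$ and $(1-\kappa_T^2\delta)H\preceq\tilde H\preceq H$, where $\kappa_T\sim(\log T)/\pi$ is the norm of triangular truncation. For every $T$, the constant $\kappa_T^2$ is the best possible for these ranks. When the dynamics and a factor of the prior covariance allow fast matrix-vector operations, and $\delta\le1/2$, a randomized offline algorithm needs no larger ranks and meets the same bounds with $1.01\delta$ in place of $\delta$. In exact arithmetic and up to logarithmic factors, it costs one low-rank pass at the effective rank of the smoothed posterior.

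**Keywords:** covariance approximation, Kalman smoothing, low-rank methods, preconditioning, triangular truncation

## 1 Introduction

Smoothing a high-dimensional time series from a few noisy measurements per timestep is a routine task in neuroscience and the geosciences. In a linear-Gaussian model with state dimension $d$ and $T$ timesteps, it amounts to solving one block-tridiagonal system. The matrix $H$ of this system is the Hessian of the negative log-posterior. Exact elimination takes $O(d^3T)$ time, which is out of reach for large $d$.

Two families of low-rank methods avoid this cost. The first replaces the state covariance by a low-rank matrix (Evensen, 2009; Schmidt et al., 2023; Marzouk et al., 2026). The second keeps a full-rank prior and approximates only the change caused by the data (Paninski, 2010). The low-rank block-Thomas (LRBT) algorithm of Pnevmatikakis et al. (2014) belongs to the second family. At each timestep it keeps the leading singular vectors that carry a fraction $\theta$ of the energy of this change. Their main result, Theorem 4.1, states that the algorithm solves a positive definite system $\tilde H$, and that $\|\tilde H-H\|=O(1-\theta)$ if the dynamics matrix satisfies $\|A\|<1$. The implied constant depends on the model. Their rank estimates are upper bounds, derived for random observations and partly heuristic.

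The closest later work is that of Pförtner et al. (2025), who also truncate a low-rank downdate of the prior. They treat truncation as extra noise and bound the smoothing error through the inflated variance. For a single Bayesian update, Spantini et al. (2015) identified the optimal low-rank downdate. Relative error bounds are also known for multilevel factorizations that compress off-diagonal blocks (Xia, 2020). To our knowledge, none of this work determines how small the ranks of a recursive smoother can be. Repeating the optimal single update does not work, because information that is negligible at every step can be essential in total.

In this paper we answer that question for schemes that only discard information, a class that contains the LRBT algorithm with any thresholds. We assume only nonsingular noise covariances, so the dynamics may be unstable, non-normal and time-varying. We find the exact minimal rank at each timestep for a given relative error. We then give a rule that attains all these minima together, at the price of a factor $\kappa_T^2\sim(\log T)^2/\pi^2$ in the error (Theorem 3.3). This factor is exactly optimal (Theorem 3.4). In the stable stationary setting of Pnevmatikakis et al., it can be replaced by one that does not depend on $T$. Given fast operations with the dynamics and a factor of the prior covariance, we also show how to reach these ranks without running the exact filter (Theorem 4.1). Finally, we give a separable model in which keeping leading singular vectors requires arbitrarily large rank, while the new rule requires rank one.

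Several ingredients come from elsewhere. Attaining an eigenvalue count at every time is modelled on time-varying Hankel-norm approximation (Dewilde and van der Veen, 1993; van der Veen, 1996), which concerns linear operators rather than Riccati recursions. Our truncation step rests on the rank formula for minimal upper bounds of two symmetric matrices (Stott, 2016). Logarithmic losses of the kind we find are familiar from the matrix Carleson embedding theorem (Nazarov et al., 2002). Other tools are credited where they are used.

## 2 Basic smoothing setup

For $1\le t\le T$, let $x_t\in\mathbb R^d$ be the state and let $y_t$ be an observation with at most $b$ entries. The model is

$$x_1\sim\mathcal N(0,V_0),\qquad x_{t+1}\mid x_t\sim\mathcal N(A_tx_t,V_t),\qquad y_t\mid x_t\sim\mathcal N(B_tx_t,W_t),\tag{1}$$

with independent noise terms and all $V_t,W_t$ positive definite. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $n_+(X)$ for the number of positive eigenvalues of $X$.

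The Hessian is given by $x^\top Hx=\sum_t c_t$, where $c_1=x_1^\top(V_0^{-1}+B_1^\top W_1^{-1}B_1)x_1$, and $c_t=c_t(x_{t-1},x_t)$ for $t\ge2$, with

$$c_t(v',v)=(v-A_{t-1}v')^\top V_{t-1}^{-1}(v-A_{t-1}v')+v^\top B_t^\top W_t^{-1}B_tv .$$

Its superdiagonal blocks are $-E_t$, where $E_t=A_t^\top V_t^{-1}$.

Let $C_{0,t}$, $C_t$ and $C_t^s$ be the prior, filtered and smoothed covariances of $x_t$, and let $F_{0,t}$, $F_t$ and $S_t$ be their inverses. The Kalman recursion is $F_t=\mathcal R_t(F_{t-1})$, where

$$\mathcal R_t(F)=(A_{t-1}F^{-1}A_{t-1}^\top+V_{t-1})^{-1}+B_t^\top W_t^{-1}B_t .$$

This map is monotone, since

$$v^\top\mathcal R_t(F)v=\min_{v'}\{v'^\top Fv'+c_t(v',v)\}.\tag{2}$$

The information about $x_t$ in later observations is the matrix $N_t\succeq0$ defined by

$$N_T=0,\qquad v'^\top N_{t-1}v'=\min_v\{c_t(v',v)+v^\top N_tv\}.\tag{3}$$

Together these recursions give

$$S_t=F_t+N_t,\qquad v^\top S_tv=\min\{x^\top Hx:\ x_t=v\}.\tag{4}$$

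**Definition 2.1.** *A truncation is a sequence of symmetric matrices $\tilde F_1,\dots,\tilde F_T$ such that*

$$F_{0,t}\preceq\tilde F_t\preceq\hat F_t,\qquad\text{where }\hat F_1=F_1,\quad\hat F_t=\mathcal R_t(\tilde F_{t-1}).$$

*Its ranks are $k_t=\operatorname{rank}(\tilde F_t-F_{0,t})$, and its discards are $\Delta_t=\hat F_t-\tilde F_t\succeq0$.*

Monotonicity gives $F_{0,t}\preceq\hat F_t\preceq F_t$. Adding $A_t^\top V_t^{-1}A_t$ (zero at $t=T$) to $F_t$, $F_{0,t}$ and $\tilde F_t$ gives the exact, prior and approximate block-Thomas pivots $M_t$, $\tilde D_t$ and $\tilde M_t$. Thus $\tilde M_t^{-1}$ is $\tilde D_t^{-1}$ minus a positive semidefinite matrix of rank $k_t$. The LRBT algorithm is the truncation that selects this matrix by a singular value decomposition.

As Pnevmatikakis et al. observed, forward and backward substitution with the pivots $\tilde M_t$ solves a system with matrix

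$$\tilde H=H-\operatorname{blkdiag}\{\Delta_1,\dots,\Delta_T\}.\tag{5}$$

Indeed, by (2), block elimination applied to (5) produces exactly these pivots. They are positive definite, so $0\prec\tilde H\preceq H$.

We use two measures of accuracy. The *relative error* $\varepsilon$ and the *local error* $e$ are the smallest numbers such that

$$\tilde H\succeq(1-\varepsilon)H,\qquad\qquad F_t-\tilde F_t\preceq e\,S_t\quad\text{for all }t.$$

Neither depends on the coordinates chosen for the state.

## 3 Smoothing with minimal ranks

The data up to time $t$ contribute the information $F_t-F_{0,t}$. A smoother can ignore the part of it that is small compared with the total information $S_t$. This suggests the following count.

**Definition 3.1.** *For $0<\delta<1$, let $r_t(\delta)=n_+(F_t-F_{0,t}-\delta S_t)$. Equivalently, $r_t(\delta)$ is the number of eigenvalues of $C_t^s(C_t^{-1}-C_{0,t}^{-1})$ that exceed $\delta$.*

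### 3.1 The truncation rule

A recursion cannot recover what it has discarded, so each decision must account for the earlier ones. We do this by requiring $\tilde F_t$ to stay above a barrier,

$$G_t=F_t-\delta S_t=(1-\delta)F_t-\delta N_t.\tag{6}$$

The slack $\hat F_t-G_t$ measures how much may still be discarded. We keep a direction only if its information exceeds its slack.

**Algorithm 1** Truncation above a barrier

For $t=1,\dots,T$:

1. Compute $\hat F_t$.
2. Find an invertible matrix $\Phi$, with columns $\phi_i$, such that $\hat F_t-F_{0,t}=\Phi\operatorname{diag}(\lambda_i)\Phi^\top$ and $\hat F_t-G_t=\Phi\operatorname{diag}(\rho_i)\Phi^\top$.
3. Set $\tilde F_t=F_{0,t}+\sum_{i:\lambda_i>\rho_i}\lambda_i\phi_i\phi_i^\top$.

The rule works because a Kalman step never crosses the barrier. We state this for a wider class of barriers, which section 4 will need.

**Lemma 3.2.** *Let $0<\delta<1$, let $\bar F_t$ be a truncation, and let $\bar N_t\succeq0$ satisfy*

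$$v'^\top\bar N_{t-1}v'\le c_t(v',v)+v^\top\bar N_tv\qquad\text{for all }v',v\text{ and }t\ge2.\tag{7}$$

*With $G_t=(1-\delta)\bar F_t-\delta\bar N_t$, Algorithm 1 is well defined. It returns a truncation with $\tilde F_t\succeq G_t$ and $k_t=n_+(G_t-F_{0,t})$ for all $t$.*

### 3.2 Analysis of the rule

Let $\operatorname{triu}(X)$ be the upper triangular part of $X$, including the diagonal, and set

$$\kappa_n=\max\{\|\operatorname{triu}(X)\|:\ X\in\mathbb R^{n\times n},\ \|X\|\le1\}.$$

It is known that $\kappa_n\sim(\log n)/\pi$ (Angelos et al., 1992), and that $\kappa_n\le1+(1+\log n)/\pi$ (see appendix A.2). Let $H_{\rm diag}$ be the block diagonal part of $H$, and define

$$\tau^2=\lambda_{\max}(H^{-1}H_{\rm diag}),\qquad\Lambda=\min\{\kappa_T^2,\ 2\kappa_{\lceil3\tau\rceil}^2\}.$$

The number $\tau$ plays the role of a posterior correlation time. Our main result is proved in appendix A.

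**Theorem 3.3.** *Consider any model of the form (1), and let $0<\delta<1$.*

*(i) Every truncation satisfies $\|\tilde H-H\|\le e\|H\|$ and $e\le\varepsilon\le\Lambda e$.*

*(ii) For each $t$, the least value of $k_t$ among truncations with $\varepsilon\le\delta$ is exactly $r_t(\delta)$.*

*(iii) Algorithm 1 with the barrier (6) has $k_t=r_t(\delta)$ for all $t$ simultaneously, and*

$$\|\tilde H-H\|\le\delta\|H\|,\qquad(1-\Lambda\delta)H\preceq\tilde H\preceq H.\tag{8}$$

The first bound in (8) is the counterpart of the estimate of Pnevmatikakis et al., with an explicit constant and no stability assumption. The second controls the output of the smoother without a condition number. Let $s$ and $\tilde s$ be the exact and approximate smoothed paths, and write $\|x\|_H^2=x^\top Hx$. Then

$$H^{-1}\preceq\tilde H^{-1}\preceq\frac{H^{-1}}{1-\varepsilon},\qquad\|\tilde s-s\|_H\le\frac{\varepsilon}{1-\varepsilon}\|s\|_H .$$

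In particular, $\tilde H^{-1}$ gives the posterior variance of every linear functional of the path to relative accuracy. By Kantorovich's inequality, each step of steepest descent preconditioned by $\tilde H$ multiplies the excess objective by at most $\varepsilon^2/(2-\varepsilon)^2$. The factor $\Lambda$ is moderate: it is below $33$ whenever $T\le10^6$.

The gap between parts (ii) and (iii) cannot be reduced (appendix B.1).

**Theorem 3.4.** *Let $T\ge1$, $0<\delta<1$ and $0<\lambda<\kappa_T^2$. There is a model with $d=T$, $b=1$, time-invariant dynamics and $\|A\|<1$ in which every truncation with $k_t\le r_t(\delta)$ for all $t$ has*

$$\varepsilon\ge\frac{\lambda\delta}{1+\lambda\delta}.$$

*Hence $\kappa_T^2$ is the smallest constant $c$ such that, for all models of length $T$ and all $\delta$, the ranks $r_t(\delta)$ can be attained with $\varepsilon\le c\delta$.*

The same models show that the order $\log^2\tau$ of the second term in $\Lambda$ is also sharp.

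**Remark 3.5.** Taking $\bar F_t=F_t$ and $\bar N_t=0$ in Lemma 3.2 gives a causal rule. It has $F_t-\tilde F_t\preceq\delta F_t$, so (8) holds wherever the record is stopped. Its rank is the number of eigenvalues of $I-C_{0,t}^{-1}C_t$ above $\delta$. This rank is necessary for error $\delta$ at horizon $t$, even for schemes that may add information. The reason is that $\tilde H\succeq(1-\delta)H$ forces the last pivot to dominate $(1-\delta)F_t$.

### 3.3 Stable dynamics

Define the effective rank of the smoothed posterior by

$$q(\eta)=\max_t\ \#\{\text{eigenvalues of }I-C_{0,t}^{-1}C_t^s\text{ that exceed }\eta\}.$$

Since $F_t\preceq S_t$, we have $r_t(\eta)\le q(\eta)$. In the stationary setting of Pnevmatikakis et al., all of our parameters are bounded independently of $T$ and $d$ (appendix B.2).

**Proposition 3.6.** *Suppose that the dynamics $(A,V)$ are time-invariant, that $A$ is normal and commutes with $V$, and that the prior is stationary. If $a=\|A\|\in(0,1)$, then for all $B_t$ and $W_t$,*

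$$\tau\le\frac{1+a}{1-a},\qquad r_t(\delta)\le b\left\lceil\frac{\log\delta}{2\log a}\right\rceil,\qquad q(\eta)\le2b\left\lceil\frac{\log(\eta/2)}{2\log a}\right\rceil .$$

Thus $\Lambda=O(\log^2(2/(1-a)))$ in this setting. The bound on $r_t$ has the form of their estimate (24), which was derived in expectation for random $B_t$.

## 4 Fast computation of the truncation

The barrier (6) involves the exact filter, which we cannot afford to run. Lemma 3.2 lets us replace $F_t$ and $N_t$ by accurate low-rank approximations. We now construct these.

Suppose that $C_{0,t}=Q_tQ_t^\top$, and that multiplying a vector by $A_t$, $Q_t$, $Q_t^{-1}$ or their transposes costs at most $K(d)$, where $K(d)\ge d$. Such factors are available, for example, when the prior covariance is diagonal or circulant, or has a banded inverse. After replacing $x_t$ by $Q_t^{-1}x_t$, we may assume that $C_{0,t}=I$.

### 4.1 The checkpoint algorithm

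We arrange the computation so that each summary of the past results from at most $h=1+\lfloor\log_2T\rfloor$ compressions. The schedule is the binary one of Bentley and Saxe (1980) and Fenwick (1994). Let $p(t)$ be $t$ minus the largest power of two dividing $t$. A *checkpoint* is a short vector of linear statistics,

$$w_t=\Psi_tw_{p(t)}+\sum_{i=p(t)+1}^{t}\Psi_{t,i}\,y_i,\tag{9}$$

with $w_0$ empty. We work only with the coefficients and covariances of these statistics, so no data are needed.

To obtain a recursion from the checkpoints, let $w_{t,s}$ be (9) with the sum stopped at $i=s$. Define the *memory*

$$z_s=\big(w_s;\ \ w_{t,s}\text{ for all }t\text{ with }p(t)\le s<t\big).\tag{10}$$

It contains at most $h+1$ vectors, because the intervals $[p(t),t)$ of any one length are disjoint. Each of them is a linear function of $(z_{s-1},y_s)$. Conditioning on $(z_{s-1},y_s)$ is one exact Kalman step from conditioning on $z_{s-1}$. Therefore $\operatorname{Cov}(x_s\mid z_s)^{-1}$ is a truncation.

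The *local model at $t$* has the states $x_{p(t)},\dots,x_t$. Its first observation is $w_{p(t)}$, and its later observations are $y_{p(t)+1},\dots,y_t$. If $p(t)=0$, it is the original model up to time $t$. The checkpoints strictly between $p(t)$ and $t$ are statistics of this local model, and we use them to find $w_t$. Put

$$\eta=10^{-5}\min\{\delta/h,\ h^{-4}\},\qquad\alpha=100\eta,\qquad\xi=\alpha h.\tag{11}$$

**Algorithm 2** Fast truncation

1. For $t=1,\dots,T$:
   - Truncate the local model at $t$ using the memory formed from its earlier checkpoints, and discard nothing at the last step. Let $\hat C$ be the final covariance, and let $m$ be the estimate of $x_t$ given by the resulting Kalman gains.
   - Let $\Theta=\operatorname{Cov}(\hat C^{-1/2}m)$. By randomized subspace iteration, find $U$ with orthonormal columns such that $\|(I-UU^\top)\Theta(I-UU^\top)\|\le20\eta$.
   - Set $w_t=U^\top\hat C^{-1/2}m$.
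2. Set $\bar F_t=\operatorname{Cov}(x_t\mid z_t)^{-1}$, using all the checkpoints.
3. Repeat step 1 in reversed time to obtain a memory $z'_t$. Set $\bar N_t=\operatorname{Cov}(x_t\mid z'_{t+1})^{-1}-I$ and $\bar N_T=0$.
4. Run Algorithm 1 with $G_t=(1-\delta')\bar F_t-\delta'\bar N_t$, where $\delta'=\delta/(1-\xi)$.

The estimate $m$ is computed from an approximate filter, so one might expect errors to grow from one level of the schedule to the next. They do not, because the excess error covariance of $m$ is quadratic in the error of that filter (Lemma C.1).

### 4.2 Analysis of the checkpoint algorithm

We count operations in exact arithmetic and charge cubic cost for dense eigendecompositions. The following result is proved in appendix C.

**Theorem 4.1.** *Assume the fast operations above and $1\le b\le d$. Let $0<\delta\le1/2$ and $0<\gamma<1$, and put $k=b+q(\eta)$, with $\eta$ as in (11). With probability at least $1-\gamma$, Algorithm 2 uses*

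$$O\big(T\,(k^2d+kK(d))\,\operatorname{polylog}(2dT/\gamma)\big)$$

*operations and returns a truncation with*

$$k_t\le r_t(\delta)\ \text{ for all }t,\qquad\|\tilde H-H\|\le1.01\,\delta\|H\|,\qquad\varepsilon\le1.01\,\Lambda\delta .$$

*The value of $q(\eta)$ need not be known in advance.*

Up to logarithms, this is the cost of one LRBT pass at rank $k$. The signal-to-noise ratio and the correlation time affect it only through $q(\eta)$.

## 5 Application to a separable prior

We compare the two truncation rules on a stationary separable model. Fix an integer $n\ge5$, and let

$$A=\sqrt{1-n^{-2}}\,I,\qquad V=n^{-2}I,\qquad V_0=I,\qquad T=15n^2 .$$

Index the state coordinates by $0,\dots,T$. At time $t$, take two independent measurements: one of coordinate $0$ with precision $n^{-2}$, and one of coordinate $t$ with precision $2/n$.

All matrices in the recursion are diagonal, and the prior pivots are multiples of $I$. Keeping leading singular vectors therefore means keeping the largest diagonal entries of $\hat F_t-I$, with ties resolved along the coordinate axes.

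**Proposition 5.1.** *In this model, any rule that keeps the $k_t$ largest entries, however the $k_t$ are chosen, has $\varepsilon\ge1/4$ or $\max_tk_t>n$. Algorithm 1 with the barrier (6) and $\delta=2/n$ has $k_t\le1$ and $\varepsilon=O((\log n)^2/n)$. Moreover, $q(2/n)\le1$.*

The proof is in appendix B.3. Each measurement of coordinate $0$ is weaker than the one that accompanies it, but only the measurements of coordinate $0$ accumulate. The barrier records this accumulation.

## 6 Discussion

We have identified the least rank that a truncated block-Thomas smoother needs at each timestep, and the exact worst-case price of attaining all these ranks together. Stability of the dynamics is one way to ensure that the ranks are small, but the error analysis does not need it.

Our lower bounds at a fixed horizon concern schemes with $\tilde H\preceq H$. Schemes that may also add information are covered only in the sense of Remark 3.5. Theorem 3.4 compares with the separate minima $r_t(\delta)$, and leaves open how well one can approximate the best complete sequence of ranks for a given model.

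Algorithm 2 is offline, and it needs a fast factor of the prior covariance, which may be hard to obtain for non-normal dynamics. We have not optimized its constants, analyzed its rounding errors, or tested it numerically.

## A Analysis of the truncation rule

### A.1 Proof of Lemma 3.2

We argue by induction. At the first step, $\hat F_1=F_1\succeq\bar F_1\succeq G_1$. Suppose that $\tilde F_{t-1}\succeq G_{t-1}$. For all $v',v$,

$$\begin{aligned}v'^\top\tilde F_{t-1}v'+c_t(v',v)&\ge(1-\delta)\big[v'^\top\bar F_{t-1}v'+c_t(v',v)\big]+\delta\big[c_t(v',v)-v'^\top\bar N_{t-1}v'\big]\\&\ge(1-\delta)\,v^\top\bar F_tv-\delta\,v^\top\bar N_tv .\end{aligned}$$

The last step uses (2), the inequality $\mathcal R_t(\bar F_{t-1})\succeq\bar F_t$, and (7). Minimizing over $v'$ gives $\hat F_t\succeq G_t$.

Both matrices in step 2 are thus positive semidefinite. They can be diagonalized by one congruence: reduce their sum to the identity on its range, and then diagonalize either matrix orthogonally.

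Step 3 gives $F_{0,t}\preceq\tilde F_t\preceq\hat F_t$. Also,

$$\Delta_t=\sum_{i:\lambda_i\le\rho_i}\lambda_i\phi_i\phi_i^\top\preceq\hat F_t-G_t,$$

so $\tilde F_t\succeq G_t$. Finally, $G_t-F_{0,t}=\Phi\operatorname{diag}(\lambda_i-\rho_i)\Phi^\top$, and Sylvester's law of inertia gives the rank. ∎

### A.2 Triangular matrices with small corners

The $t$-th *corner* of a block upper triangular matrix is the submatrix with block rows $\le t$ and block columns $\ge t$. The next lemma combines two classical results.

**Lemma A.1.** *If $Z$ is block upper triangular with $n$ block rows and columns, and all its corners have norm at most $c$, then $\|Z\|\le\kappa_nc$.*

*Proof.* By the distance formula of Arveson (1975), the blocks below the diagonal can be filled in to give a matrix $Z'$ with $\|Z'\|\le c$.

Haagerup's theorem on Schur multipliers states that $\kappa_n$ is the least number for which there are vectors $f_i,g_j$ with $\|f_i\|^2,\|g_j\|^2\le\kappa_n$ and $f_i^\top g_j=\mathbf 1\{i\le j\}$ (Paulsen, 2002, chapter 8; for real scalars, Lee et al., 2008). For block vectors $u,v$, the Cauchy–Schwarz inequality then gives

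$$u^\top Zv=\sum_l\sum_{i,j}(f_{il}u_i)^\top Z'_{ij}(g_{jl}v_j)\le c\,\kappa_n\|u\|\|v\|.\qquad∎$$

The triangular matrix of ones is the square of the triangular Toeplitz matrix with entries $4^{-i}\binom{2i}{i}$. These entries are at most $(\pi i)^{-1/2}$ for $i\ge1$. This standard factorization gives $\kappa_n\le1+\sum_{i=1}^{n-1}(\pi i)^{-1}$. It implies the bound quoted in section 3.2, and also $\kappa_T\le h$.

### A.3 Proof of Theorem 3.3

By (2) and induction, every truncation satisfies

$$v^\top\tilde F_tv=\min\Big\{\sum_{s\le t}(c_s-x_s^\top\Delta_sx_s):\ x_t=v\Big\}.\tag{12}$$

*The norm bound.* We have $\Delta_t\preceq F_t-\tilde F_t\preceq eS_t$. By (4), $S_t$ is bounded above by the $t$-th diagonal block of $H$. Hence (5) gives $\|\tilde H-H\|\le e\|H\|$.

*The bound $e\le\varepsilon$.* The discards are positive semidefinite. So for any path with $x_t=v$,

$$x^\top Hx-\sum_{s\le t}x_s^\top\Delta_sx_s\ge x^\top\tilde Hx\ge(1-\varepsilon)\,v^\top S_tv .$$

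By (3) and (12), the minimum of the left side is $v^\top(\tilde F_t+N_t)v$. Since $S_t=F_t+N_t$, we obtain $F_t-\tilde F_t\preceq\varepsilon S_t$.

*The bound $\varepsilon\le\kappa_T^2e$.* Using the exact pivots, put $u_t=M_t^{1/2}(x_t-M_t^{-1}E_tx_{t+1})$ for $t<T$, and $u_T=M_T^{1/2}x_T$. Completing squares gives

$$\sum_{s\le t}c_s=\sum_{s<t}\|u_s\|^2+x_t^\top F_tx_t,\qquad x^\top Hx=\|u\|^2.\tag{13}$$

The map $x\mapsto u$ is invertible and block upper triangular. Hence the map $Z:u\mapsto(\Delta_t^{1/2}x_t)_t$ is block upper triangular, and $\varepsilon=\|Z\|^2$.

To bound its $t$-th corner, take $u_1=\dots=u_{t-1}=0$. Inserting the corresponding path in (12), and using (13) and (4), we find

$$\sum_{s\le t}x_s^\top\Delta_sx_s\le x_t^\top(F_t-\tilde F_t)x_t\le e\,x_t^\top S_tx_t\le e\|u\|^2 .$$

Every corner therefore has norm at most $\sqrt e$, and Lemma A.1 applies.

*The bound $\varepsilon\le2\kappa_n^2e$ for $n=\lceil3\tau\rceil$.* Suppose first that $x$ vanishes outside an interval $J$ of at most $n$ timesteps. Then $u$ vanishes after $J$, so the nonzero part of $Zu$ is $Z_{JJ}u_J$. The corners of $Z_{JJ}$ are submatrices of corners of $Z$. Since $\kappa_n$ is nondecreasing in $n$,

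$$x^\top(H-\tilde H)x\le\kappa_n^2e\;x^\top Hx.\tag{14}$$

For general $x$ we use a discrete form of the IMS localization formula (Cycon et al., 1987). Let $\chi(i)=\sqrt{2/(n+1)}\,\sin(\pi i/(n+1))$ for $1\le i\le n$, and let $\chi(i)=0$ otherwise. Then

$$\sum_i\chi(i)^2=1,\qquad\sum_i\chi(i)\chi(i+1)=\beta:=\cos\frac{\pi}{n+1}.$$

Apply (14) to each path $x^{(j)}_t=\chi(t-j)x_t$, and sum over $j\in\mathbb Z$. Because $H-\tilde H$ is block diagonal and $H$ is block tridiagonal, this gives

$$H-\tilde H\preceq\kappa_n^2e\,\big(\beta H+(1-\beta)H_{\rm diag}\big)\preceq\kappa_n^2e\Big(1+\frac{\pi^2\tau^2}{2(n+1)^2}\Big)H\preceq2\kappa_n^2e\,H .$$

This proves (i).

*Part (ii).* If $\varepsilon\le\delta$, then $e\le\delta$. Hence $\tilde F_t-F_{0,t}\succeq F_t-F_{0,t}-\delta S_t$, and so $k_t\ge r_t(\delta)$.

For the converse, discard nothing except at time $t$, and there apply one step of Algorithm 1 with the barrier (6). This gives $k_t=r_t(\delta)$ and $\Delta_t\preceq\delta S_t$. By (4), $x_t^\top\Delta_tx_t\le\delta\,x^\top Hx$, so $\varepsilon\le\delta$.

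*Part (iii).* Apply Lemma 3.2 with $\bar F_t=F_t$ and $\bar N_t=N_t$. It gives $k_t=r_t(\delta)$ and $e\le\delta$. Part (i) now yields (8). ∎

## B Sharpness and examples

### B.1 Proof of Theorem 3.4

Choose $X\in\mathbb R^{T\times T}$ with $\|X\|\le1$ such that $R=\operatorname{triu}(X)$ has norm $\kappa_T$. For $0<a<1$, let $A$ be the damped shift with $(Av)_i=av_{i+1}$ for $i<T$ and $(Av)_T=0$. Set

$$V_0=I,\qquad V=I-AA^\top,\qquad W_t=1,\qquad B_t=\sqrt\delta\,(X_{tt},\dots,X_{tT},0,\dots,0).$$

Then $C_{0,t}=I$. For $s\le t$,

$$\operatorname{Cov}(x_t,y_s)=A^{t-s}B_s^\top=\sqrt\delta\,a^{t-s}(X_{st},\dots,X_{sT},0,\dots,0)^\top .$$

Up to zero rows, $\operatorname{Cov}(x_t,y_{1:t})/\sqrt\delta$ is thus a submatrix of $X^\top$ with its columns scaled by factors at most one. Its norm is at most one. Since $\operatorname{Cov}(y_{1:t})\succeq I$, we get $I-C_t\preceq\delta I$. Hence $F_t-I\preceq\delta F_t\preceq\delta S_t$, and $r_t(\delta)=0$ for every $t$.

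The only truncation with all ranks zero has $\tilde H=H_0$, the prior Hessian. Its error is $\varepsilon=\mu/(1+\mu)$, where $\mu=\lambda_{\max}(H_0^{-1}(H-H_0))$. This $\mu$ is also the norm of the prior covariance of $(B_tx_t)_t$, whose entries are

$$\delta\,a^{|t-s|}\sum_{j\ge\max(s,t)}X_{sj}X_{tj}=\delta\,a^{|t-s|}(RR^\top)_{st}.$$

As $a\uparrow1$, we have $\mu\to\delta\kappa_T^2$. This proves the first claim. Letting $\delta\downarrow0$ and using Theorem 3.3(iii) proves the second. ∎

For the statement about $\tau$, take $T\ge2$ and $a=1-T^{-3}$. The entries of $RR^\top$ have modulus at most one, so $\mu\ge\delta(\kappa_T^2-1/T)$. Also $\|E_t\|\le T^3$ and $\|H^{-1}\|\le\|H_0^{-1}\|\le T$, so $\tau^2\le1+2T^4$. For large $T$ and small $\delta$, the ratio $\varepsilon/\delta$ is therefore unbounded and at least a constant multiple of $\log^2\tau$.

### B.2 Proof of Proposition 3.6

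The stationary covariance is $C_0=V(I-AA^\top)^{-1}$. It commutes with $A$ and satisfies $C_0\preceq V/(1-a^2)$.

Put $v_t=V^{-1/2}x_t$ and $g_t=v_{t+1}-Av_t$. Solving this recursion for $v$ and applying Young's inequality gives

$$\|v\|\le\frac{\|v_1\|}{\sqrt{1-a^2}}+\frac{\|g\|}{1-a}\le\frac{\|C_0^{-1/2}x_1\|+\|g\|}{1-a}\le\frac{\sqrt2\,\|x\|_H}{1-a}.$$

Since $x^\top H_{\rm diag}x\le x^\top Hx+2a\|v\|^2$, we obtain $\tau^2\le1+4a/(1-a)^2=(1+a)^2/(1-a)^2$.

For the ranks, change coordinates so that $C_0=I$, which leaves $A$ unchanged. Conditioning $x_t$ on the observations up to time $t-m$ leaves at least the covariance obtained by conditioning on $x_{t-m}$. That covariance is at least $(1-a^{2m})I$. The remaining observations up to time $t$ subtract a matrix of rank at most $bm$. If $a^{2m}\le\delta$, it follows that

$$r_t(\delta)\le n_+\big((1-\delta)F_t-I\big)=n_+\big((1-\delta)I-C_t\big)\le bm .$$

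Likewise, conditioning on both $x_{t-m}$ and $x_{t+m}$ leaves covariance at least $\frac{1-a^{2m}}{1+a^{2m}}I\succeq(1-2a^{2m})I$. Fewer than $2bm$ scalar observations lie strictly between these times. Hence $q(\eta)\le2bm$ when $2a^{2m}\le\eta$. In both arguments, times outside $1,\dots,T$ are omitted. ∎

### B.3 Proof of Proposition 5.1

Put $\sigma=n^{-2}$. Say that a coordinate has information $j$ if its precision is $1+j$. A prediction step multiplies $j/(1+j)$ by $1-\sigma$, so it maps $j$ to $(1-\sigma)j/(1+\sigma j)$.

The exact information $j_t$ of coordinate $0$ is increasing, with $j_1=\sigma$ and

$$j_{t+1}-j_t\ge\sigma(1-j_t-j_t^2).$$

The increment is at least $\sigma/25$ while $j_t\le3/5$. Hence $j_T\ge3/5$.

Now take a rule that keeps the largest entries. Suppose it keeps coordinate $0$ for $n$ consecutive steps, starting at time $1$ or just after dropping it. During these steps, coordinate $0$ has information at most $n\sigma=1/n$. Any other coordinate measured during these steps, and kept so far, has information at least

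$$(1-\sigma)^n\frac{2}{n+2}\ge\frac{2(n-1)}{n(n+2)}>\frac1n .$$

All $n$ such coordinates must therefore be kept, and the rank reaches $n+1$.

If instead $k_t\le n$ for all $t$, there is no such run. The retained information of coordinate $0$ then never exceeds $1/n$. Since $S_T=F_T$, Theorem 3.3(i) gives

$$\varepsilon\ge e\ge\frac{j_T-1/n}{1+j_T}\ge\frac14 .$$

Every other coordinate is measured once, so its filtered and smoothed information is at most $2/n$. Hence $r_t(2/n)\le q(2/n)\le1$. Theorem 3.3(iii) gives $\varepsilon\le2\kappa_T^2/n$ for Algorithm 1. ∎

## C Analysis of the fast algorithm

### C.1 Accuracy of the approximate filter

Given a truncation, write $\tilde C_t=\tilde F_t^{-1}$ and $\hat C_t=\hat F_t^{-1}$. Its Kalman gains define the estimates

$$m_t=A_{t-1}m_{t-1}+\hat C_tB_t^\top W_t^{-1}(y_t-B_tA_{t-1}m_{t-1}),\tag{15}$$

where $A_0m_0=0$. It is classical that gain errors enter the error covariance quadratically (Hewer, 1971). We need a version that requires no stability.

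**Lemma C.1.** *Consider a model with $n\le T$ steps, and a truncation with $\tilde C_t-C_t\preceq\xi\tilde C_t$ for $t<n$. Suppose that $h^2\xi\le1/2$. Then the exact filtered mean $\mu_n$ satisfies*

$$\operatorname{Cov}(m_n-\mu_n)\preceq2h^2\xi^2\,\hat C_n .$$

*Proof.* The case $n=1$ is trivial. Following Pförtner et al. (2025), we view truncation as noise. In an auxiliary model, add $(\tilde C_t-\hat C_t)^{1/2}g_t$ to the state just after the observation at each time $t<n$. Here the $g_t$ are independent standard Gaussian vectors. The exact filter of this model has covariances $\hat C_t$ and mean recursion (15).

Let $\nu=(\nu_1,\dots,\nu_n)$ be its standardized innovations. Let $\omega$ be its final estimation error multiplied by $\hat C_n^{-1/2}$. The vector $(\nu,\omega)$ has identity covariance and is linear in the noise, so

$$(\nu,\omega)=(\nu^0,\omega^0)+Zg,\qquad\operatorname{Cov}\big((\nu^0,\omega^0)\big)=I-ZZ^\top .$$

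Here $(\nu^0,\omega^0)$ is the value at $g=0$, that is, in the original model.

Let $\zeta_t$ be the auxiliary estimation error just after the $t$-th addition. Its covariance is $\tilde C_t$. The outputs $(\nu_{t+1},\dots,\nu_n,\omega)$ equal $O_t\zeta_t$, for some matrix $O_t$, plus a function of later independent noise. Hence $O_t\tilde C_tO_t^\top\preceq I$.

At $g=0$ we have $\zeta_t=x_t-m_t$, whose covariance is at least $C_t$. The part of $\zeta_t$ due to $g$ therefore has covariance at most $\tilde C_t-C_t\preceq\xi\tilde C_t$. It follows that the submatrix of $Z$ from $(g_1,\dots,g_t)$ to $(\nu_{t+1},\dots,\nu_n,\omega)$ has norm at most $\sqrt\xi$.

The input $g_t$ does not affect $\nu_1,\dots,\nu_t$. After dropping $\nu_1$ and grouping $\omega$ with $\nu_n$, we can thus apply Lemma A.1 to $Z^\top$. This gives $\|Z\|\le h\sqrt\xi$. The case $t=n-1$ above shows that the rows of $Z$ belonging to $\omega$ form a matrix of norm at most $\sqrt\xi$. Consequently,

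$$\|\operatorname{Cov}(\omega^0,\nu^0)\|\le h\xi,\qquad\operatorname{Cov}(\nu^0)\succeq I/2 .$$

Finally, $\nu^0$ is an invertible linear function of $y_{1:n}$. Hence $\hat C_n^{-1/2}(\mu_n-m_n)=\mathbb E(\omega^0\mid\nu^0)$, and this vector has covariance at most $2h^2\xi^2I$. ∎

### C.2 Randomized subspace iteration

The next lemma is a standard consequence of Halko et al. (2011).

**Lemma C.2.** *Let $\Theta\succeq0$ be a $d\times d$ matrix with at most $q$ eigenvalues above a given $\lambda>0$, where $q$ is unknown. With probability at least $1-\gamma$, one can find an orthogonal projector $P$ of rank $O(q+1)$ with $\|(I-P)\Theta(I-P)\|\le4\lambda$. Up to factors polylogarithmic in $2d/\gamma$, this takes $O(q+1)$ products with $\Theta$ and $O((q+1)^2d)$ further operations.*

*Proof.* Fix an odd integer $j$, and try $l=2,4,8,\dots$ in turn. If $2l>d$, return $P=I$. Otherwise let $P$ project onto the range of $\Theta^j\Omega$, where $\Omega$ is a $d\times2l$ standard Gaussian matrix. Put $R=(I-P)\Theta(I-P)$.

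Proposition 8.6 and Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $l$, give

$$\mathbb E\|(I-P)\Theta\|^j\le\mathbb E\|(I-P)\Theta^j\|\le6\sqrt d\,\lambda_{l+1}(\Theta)^j .$$

So if $l\ge q$, then $\|R\|\le2\lambda$ except with probability at most $6\sqrt d\,2^{-j}$.

Draw a uniform unit vector $g$, and accept $P$ if $\|R^jg\|\le(2\lambda)^j$. This test always accepts when $\|R\|\le2\lambda$. When $\|R\|>4\lambda$, acceptance requires the component of $g$ along a top eigenvector of $R$ to be at most $2^{-j}$ in modulus. That event has probability at most $\sqrt d\,2^{-j}$.

Take $j=O(\log(2d/\gamma))$, and apply a union bound over the at most $\log_2d$ trials. ∎

### C.3 Proof of Theorem 4.1

We call Lemma C.2 a total of $2T$ times, each with failure probability $\gamma/(2T)$, and assume that all calls succeed. All covariances below are taken with the random choices of the algorithm held fixed.

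We use the following scaling property of the Kalman recursion. If two covariances satisfy $C\preceq cC'$ with $c\ge1$, this inequality survives a common prediction step and a common observation step.

*The local models.* These are of the form (1). To see this, write $p=p(t)>0$, remove redundant entries of $w_p$, and normalize so that $\operatorname{Cov}(w_p)=I$. With $L=\operatorname{Cov}(x_p,w_p)$, the vector $w_p$ equals $L^\top x_p$ plus independent noise of covariance $I-L^\top L$. This covariance is positive definite, because $I-LL^\top\succeq C_p\succ0$.

*The checkpoints.* We prove by induction that $w_t$ has $O(k)$ entries and that

$$\operatorname{Cov}(x_t\mid w_t)\preceq(1+\alpha)\operatorname{Cov}(x_t\mid w_{p(t)},\,y_{p(t)+1:t}).\tag{16}$$

Let $C$ and $\mu$ be the exact final covariance and mean in the local model at $t$. The right side of (16) is then $(1+\alpha)C$.

For $p(t)<s<t$, the chain $s,p(s),p(p(s)),\dots$ reaches $p(t)$ in at most $h$ steps. The memory at time $s$ contains $w_s$. By the induction hypothesis and the scaling property, each truncated covariance in the local model is at most $(1+\alpha)^h$ times the exact one. In particular, $C\preceq\hat C\preceq2C$.

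Since $(1+\alpha)^{-h}\ge1-\xi$ and $h^2\xi\le10^{-3}$, Lemma C.1 applies. By (11),

$$\operatorname{Cov}(m-\mu)\preceq2\alpha^2h^4\,\hat C\preceq\eta\,\hat C.\tag{17}$$

The local observations are functions of the full data, so $C\succeq C_t^s$. Hence $\operatorname{Cov}(\mu)=I-C$ has at most $q(\eta)$ eigenvalues above $\eta$. It is therefore bounded by $\frac{\eta}{1-\eta}C$ plus a positive semidefinite matrix of rank at most $q(\eta)$. By (17), $\operatorname{Cov}(m)\preceq2\operatorname{Cov}(\mu)+2\eta\hat C$. So $\Theta$ has at most $q(\eta)$ eigenvalues above $5\eta$, and Lemma C.2 supplies the required $U$ with $O(k)$ columns.

Consider the estimate $m'=\hat C^{1/2}Uw_t$, which is a function of $w_t$. The choice of $U$ gives $\operatorname{Cov}(m-m')\preceq20\eta\hat C$. With (17), this yields

$$\operatorname{Cov}(\mu-m')\preceq42\eta\,\hat C\preceq84\eta\,C .$$

The error $x_t-\mu$ is independent of the local observations. Hence

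$$\operatorname{Cov}(x_t\mid w_t)\preceq\operatorname{Cov}(x_t-m')\preceq(1+84\eta)C,$$

which proves (16).

*The barrier.* Following each chain down to $0$, we obtain from (16)

$$(1-\xi)F_t\preceq\bar F_t\preceq F_t.\tag{18}$$

Because $V_t=I-A_tA_t^\top\succ0$, the reversed chain has dynamics $A_t^\top$ and noise covariance $I-A_t^\top A_t\succ0$. It has the same smoothed covariances as the original chain. The same argument, followed by one prediction step, therefore gives

$$(1-\xi)(I+N_t)\preceq I+\bar N_t\preceq I+N_t.\tag{19}$$

We also have $\bar N_t\succeq0$. To check (7), note that the precision of $(x_{t-1},x_t)$ given $(y_t,z'_{t+1})$ has the quadratic form

$$\|v'\|^2+c_t(v',v)+v^\top\bar N_tv .$$

Its minimum over $v$ is the precision form of $x_{t-1}$ given $(y_t,z'_{t+1})$. This precision dominates $I+\bar N_{t-1}$, because $z'_t$ is a function of $(y_t,z'_{t+1})$. Thus (7) holds, and Lemma 3.2 applies to step 4.

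*Ranks and error.* From (19) and $I\preceq F_t$ we get $\bar N_t\succeq(1-\xi)N_t-\xi F_t$. Since $\delta'(1-\xi)=\delta$,

$$G_t\preceq(1-\delta'+\delta'\xi)F_t-\delta N_t=F_t-\delta S_t .$$

Hence $k_t=n_+(G_t-I)\le r_t(\delta)$. In the other direction, (18) and (19) give

$$F_t-\tilde F_t\preceq F_t-G_t\preceq(\delta'+\xi)F_t+\delta'N_t\preceq1.01\,\delta S_t,$$

because $\xi\le10^{-3}\delta$. Theorem 3.3(i) now gives both error bounds.

*Cost.* We suppress polylogarithmic factors, and note that $k\le2d$. A memory has $O(hk)$ entries. Advancing $\operatorname{Cov}(z_s)$ and $\operatorname{Cov}(x_s,z_s)$ by one step costs $O(k^2d+kK(d))$. These matrices express each conditional covariance as the identity minus a matrix of rank $O(hk)$. They give the gains and a low-rank representation of $\hat C^{-1/2}$ at the same cost.

A product with $\Theta$ requires the adjoint of the filter (15), a product with the covariance of the local data, and the filter itself. For $s\ge s'$ we have $\operatorname{Cov}(x_s,x_{s'})=A_{s-1}\cdots A_{s'}$, so the middle operation takes one forward and one backward sweep. In a local model of length $\ell$, a product with $\Theta$ thus costs $O(\ell(kd+K(d)))$.

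A total of $O(k)$ such sweeps gives $U$, the coefficients in (9), $\operatorname{Cov}(w_t)$ and $\operatorname{Cov}(x_t,w_t)$. The local lengths sum to $O(hT)$, so steps 1–3 have the stated cost.

In step 4, the matrix $\hat F_t-I$ has rank at most $k_{t-1}+b\le k$. It is obtained from the identity

$$A_{t-1}(I-LL^\top)A_{t-1}^\top+V_{t-1}=I-(A_{t-1}L)(A_{t-1}L)^\top$$

and the Woodbury formula. The ranges of $\hat F_t-I$, $\bar F_t-I$ and $\bar N_t$ span a subspace of dimension $O(hk)$. Both matrices in step 2 of Algorithm 1 leave this subspace invariant, and on its orthogonal complement they equal $0$ and $\delta'I$. The diagonalization can therefore be done within the subspace, at cost $O(k^2d)$ per timestep. ∎
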